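# Complete Causal Feature Selection with an Optimal Number of Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Galhotra, Shanmugam, Sattigeri and Varshney give three conditions under which a feature can be added to a dataset without violating causal fairness. The third condition refers to the unknown causal graph, and they ask whether conditional independence (CI) tests can decide it. We show that they can. More generally, we characterize exactly the feature sets whose fairness CI tests can certify, allowing arbitrary hidden variables. For $n$ candidate features and $m$ admissible attributes, our algorithm finds a most accurate such set with $n2^m$ tests and the largest one with $n$ more, provided no variable has two hidden confounders. The bound $n2^m$ is exact for deterministic algorithms. For $m\ge1$, randomization and group testing save only a constant factor, even if at most one feature is biased. Allowing a single feature with two hidden confounders raises the complexity to $\Theta(2^{n+m})$.

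## 1 Introduction

A data engineer who joins new features to a training set must decide which of them would make a classifier unfair. Under causal fairness [2], the sensitive attributes $\mathbf S$ may affect the prediction only through admissible attributes $\mathbf A$. The causal graph $G$ is rarely known, so the decision has to rest on data.

The main theorem of Galhotra et al. [1] lists three conditions that make a feature $X$ safe for predicting a target $Y$:

- (i) $X\perp\mathbf S\mid\mathbf B$ for some $\mathbf B\subseteq\mathbf A$.
- (ii) $X$ is independent of $Y$ given $\mathbf A$ and features of the first kind.
- (iii) $X$ is not a descendant of $\mathbf S$ once the edges into $\mathbf A$ are deleted.

Their algorithms `SeqSel` and `GrpSel` test only (i) and (ii). They regard (iii) as requiring interventions and leave its treatment by CI tests open. The omission can be costly: `SeqSel` may keep one feature when all $n$ are safe (Section 4.1). Learning the whole graph first can take exponentially many tests in $n$. Table 1 compares these options with our results.

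| Approach | Hidden variables | Complete | Worst-case CI tests |
|---|---|---|---|
| `SeqSel` [1] | not treated | no | $O(n2^m)$ |
| Learn the equivalence class [11, 12] | with FCI | in principle | exponential in $n$ |
| **This paper** | at most one hidden parent each | yes | exactly $n2^m$ |
| **This paper** | arbitrary | yes | $\Theta(2^{n+m})$ for $m\ge1$ |

*Table 1: Finding the features for which condition (iii) can be certified.*

We make the following contributions.

- We give one CI rule whose closure is exactly condition (iii). With hidden variables, it is exactly the part of (iii) that CI tests can certify.
- We give a testable necessary and sufficient condition for a whole feature set to be certifiably fair.
- We give an algorithm, `LatSel`, that is complete within the worst-case test budget of `SeqSel`.
- We prove matching lower bounds against adaptive tests on arbitrary groups of variables.

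The results are theoretical. As in the analysis of [1], CI tests are assumed to be answered correctly.

## 2 Preliminaries

This section fixes notation and states the published facts that we use. Bold letters denote sets. The observed variables are $\mathbf V=\mathbf S\cup\mathbf A\cup\mathbf X\cup\{Y\}$, with $|\mathbf A|=m$ and $|\mathbf X|=n$. *Features* are the members of $\mathbf X$. The target $Y$ is binary, and every domain is finite with at least two values.

### 2.1 Causal DAGs

A *model* consists of a DAG $G$ on $\mathbf V\cup\mathbf L$, where $\mathbf L$ is a possibly empty set of hidden variables, and strictly positive conditional probability tables. Interventions and d-separation are defined as in [3]. Each vertex counts as its own ancestor and descendant.

**Walks.** A walk may repeat vertices. An interior occurrence of a vertex is a *collider* if both neighbouring edges point into it. All other occurrences, including the ends, are *non-colliders*. A walk is *$\mathbf Z$-open* if its colliders are in $\mathbf Z$ and its non-colliders are not.

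- **(F1)** [4] Two sets are d-separated by $\mathbf Z$ iff no $\mathbf Z$-open walk joins them. Thus sets are separated iff all pairs of their members are.
- **(F2)** [5] $\mathbf U$ and $\mathbf U'$ are d-separated by $\mathbf Z$ iff $\mathbf Z$ separates them in the moral graph on the ancestors of $\mathbf U\cup\mathbf U'\cup\mathbf Z$. The moral graph joins parents with a common child and forgets directions.
- **(F3)** [6] For a fixed DAG and fixed domains, CI coincides with d-separation for Lebesgue-almost all tables.

**Confounding.** Adapting the terminology of [7], call $G$ *quasi-Markovian* if hidden variables have no parents and each member of $\mathbf A\cup\mathbf X$ has at most one hidden parent. A hidden variable may have any number of children. The case $\mathbf L=\emptyset$ is included.

### 2.2 Causal Fairness

**Definition 1** ([1, 2]). A prediction $Y'$ is *causally fair* if, for every $\mathbf a$, its distribution under $do(\mathbf S=\mathbf s),do(\mathbf A=\mathbf a)$ does not depend on $\mathbf s$.

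For $\mathbf T\subseteq\mathbf X$, define the score $\eta_{\mathbf T}(\mathbf a,\mathbf t)=\Pr(Y=1\mid\mathbf A=\mathbf a,\mathbf T=\mathbf t)$. The Bayes optimal classifier is $Y'_{\mathbf T}=\mathbf 1[\eta_{\mathbf T}>1/2]$. It is learned from the observational distribution and kept fixed under interventions.

## 3 Problem Statement

We work under two assumptions.

**Assumption 1** (Faithfulness). On $\mathbf V$, conditional independence coincides with d-separation in $G$.

**Assumption 2.** No sensitive attribute has a parent outside $\mathbf S$, and $Y$ has no children.

Both come from [1]. Its Section 4.2 takes $Y$ to be childless, and the proof of its Lemma 10 takes $\mathbf S$ to have no incoming edges.

A model, or its graph, is *compatible* if it satisfies both assumptions and has the same CI relations on $\mathbf V$ as the true model. Its hidden variables may be different. CI tests cannot distinguish compatible models, which leads to the next definition.

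**Definition 2.** A set $\mathbf T\subseteq\mathbf X$ is *certifiably fair* if $Y'_{\mathbf T}$ is causally fair in every compatible model.

**Problem 1.** Using CI tests, find a certifiably fair set of minimum Bayes error. If one certifiably fair set contains all the others, find it too.

**Problem intuition.** For a graph $H$, let $\mathbf N(H)$ be the set of features $X$ such that every directed path from $\mathbf S$ to $X$ meets $\mathbf A$. Condition (iii) says that $X\in\mathbf N(G)$. A feature already known to be in $\mathbf N(G)$ lies on no unfair path, so conditioning on it cannot hide one.

**Definition 3.** Let $\mathbf C^*$ be the smallest set $\mathbf C\subseteq\mathbf X$ closed under the rule
$$X\perp\mathbf S\mid\mathbf Z\ \text{ for some }\mathbf Z\subseteq(\mathbf A\cup\mathbf C)\setminus\{X\}\quad\Longrightarrow\quad X\in\mathbf C .$$
Features outside $\mathbf C^*$ are called *biased*.

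We must show that this rule misses nothing, and then avoid its search over exponentially many sets of features.

## 4 Solution Approach

Section 4.1 motivates and states the algorithm. Section 4.2 leads up to the main result, Theorem 1, and Section 4.3 proves optimality.

### 4.1 Algorithm

Three examples explain the design. In each, $Y$ is a child of every feature.

1. Let $S\to A_1\leftarrow X_1$, and let $X_2,\dots,X_n$ have parents $A_1$ and $X_1$. All features satisfy (iii), but `SeqSel` keeps only $X_1$. This is the collider pattern noted in [1]. The tests $X_i\perp S\mid A_1,X_1$ recover the other features.
2. Add an admissible $A_2$ with parents $S$ and $X_2$. The test for $X_2$ must now leave $A_2$ out.
3. Add a feature whose only parent is $A_2$. It satisfies (i), but conditioning on it opens $S\to A_2\leftarrow X_2$. So the test for $X_2$ must also leave out some accepted features.

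`LatSel` therefore keeps a separate pool of accepted features at each point of the subset lattice of $\mathbf A$.

> **Algorithm 1: `LatSel`**
>
> 1. For each $\mathbf B\subseteq\mathbf A$, in order of increasing size: *(first phase)*
>    - $\mathbf D(\mathbf B)\leftarrow\bigcup_{A\in\mathbf B}\mathbf C(\mathbf B\setminus\{A\})$
>    - $\mathbf Z(\mathbf B)\leftarrow\mathbf B\cup\mathbf D(\mathbf B)$
>    - $\mathbf C(\mathbf B)\leftarrow\mathbf D(\mathbf B)\cup\{X\in\mathbf X\setminus\mathbf D(\mathbf B):X\perp\mathbf S\mid\mathbf Z(\mathbf B)\}$
> 2. $\mathbf C_1\leftarrow\mathbf C(\mathbf A)$
> 3. $\mathbf C_2\leftarrow\{X\in\mathbf X\setminus\mathbf C_1:X\perp Y\mid\mathbf A\cup\mathbf C_1\}$ *(second phase)*
> 4. Return $\mathbf C_1\cup\mathbf C_2$.

If $\mathbf B'\subsetneq\mathbf B$, then $\mathbf C(\mathbf B')\subseteq\mathbf D(\mathbf B)$. Hence $\mathbf C(\cdot)$, $\mathbf D(\cdot)$ and $\mathbf Z(\cdot)$ are monotone.

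### 4.2 Theoretical Analysis

We first identify $\mathbf C^*$ graphically, then show that the first phase computes it, and finally turn to the classifier.

**Lemma 1.** $\mathbf C^*\subseteq\mathbf N(H)$ for every compatible graph $H$.

*Proof.* If $X\notin\mathbf N(H)$, some directed path from $\mathbf S$ to $X$ avoids $\mathbf A$. No feature on this path is in $\mathbf N(H)$, so the path is open given every subset of $\mathbf A\cup\mathbf N(H)$. Thus $\mathbf N(H)$ is closed under the rule. ∎

For the converse we build one compatible graph in which all biased features violate (iii). A *link* from an observed $U$ to an observed $W\ne U$ is a walk in $G$ such that:

- $W$ occurs only at the end;
- all vertices are ancestors of $W$;
- every observed interior occurrence is a collider.

Let $G^+$ be $G$ with an edge $U\to W$ added for each link. Links are a form of the inducing paths of [8, 9]. The next lemma is a variant of standard facts about them, and Appendix A proves it directly.

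**Lemma 2.** $G^+$ is compatible and has the same ancestor relation as $G$. If $\mathbf L=\emptyset$, then $G^+=G$.

**Lemma 3.** Let $X\in\mathbf N(G^+)$ and $\mathbf Z\subseteq(\mathbf A\cup\mathbf X)\setminus\{X\}$. Suppose that $\omega$ is a shortest $\mathbf Z$-open walk in $G$ from $\mathbf S$ to $X$, and that all its colliders are ancestors of $X$. Then $X$ has a proper ancestor $U\in(\mathbf A\cup\mathbf N(G^+))\setminus\mathbf Z$ with $U\not\perp\mathbf S\mid\mathbf Z$.

*Proof.* By minimality, $\omega$ meets $\mathbf S$ only at its start and $X$ only at its end. By Assumption 2, its first edge points away from $\mathbf S$. Following arrows along $\omega$ from any vertex therefore leads to a collider or to $X$. So every vertex of $\omega$ is an ancestor of $X$.

Let $U$ be the last observed non-collider before the end. It exists because the start is one. The part of $\omega$ from $U$ onward is a link, so $U\to X$ in $G^+$. Since $X\in\mathbf N(G^+)$ and $Y$ is childless, $U\in\mathbf A\cup\mathbf N(G^+)$. Being a non-collider, $U$ is outside $\mathbf Z$, and the part of $\omega$ up to $U$ is open. ∎

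**Lemma 4.** $\mathbf C^*=\mathbf N(G^+)$.

*Proof.* Lemmas 1 and 2 give $\mathbf C^*\subseteq\mathbf N(G^+)$. For the reverse inclusion, induct along a topological order. Given $X\in\mathbf N(G^+)$, let $\mathbf Z$ be the set of its proper ancestors in $\mathbf A\cup\mathbf N(G^+)$. By induction, $\mathbf Z\subseteq\mathbf A\cup\mathbf C^*$. If a $\mathbf Z$-open walk joined $\mathbf S$ to $X$, Lemma 3 would give such an ancestor outside $\mathbf Z$, which is impossible. Hence $X\perp\mathbf S\mid\mathbf Z$ and $X\in\mathbf C^*$. ∎

The algorithm does not know the ancestors of $X$, and its pools may contain non-ancestors that open confounded paths. We show that some larger set of admissible attributes closes those paths again. Call $\mathbf K$ a *padding* of $\mathbf B$ if $\mathbf B\subseteq\mathbf K\subseteq\mathbf A$ and all observed parents in $G$ of members of $\mathbf K\setminus\mathbf B$ lie in $\mathbf Z(\mathbf K)$. Appendix A proves the following.

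**Lemma 5.** Every $\mathbf B\subseteq\mathbf A$ has a largest padding $\overline{\mathbf B}$, and the map $\mathbf B\mapsto\overline{\mathbf B}$ is monotone. All observed parents of members of $\mathbf Z(\overline{\mathbf B})\setminus\mathbf B$ lie in $\mathbf Z(\overline{\mathbf B})$.

**Lemma 6.** Always $\mathbf C_1\subseteq\mathbf C^*$. If $G$ is quasi-Markovian, then $\mathbf C_1=\mathbf C^*$.

*Proof.* By induction on $|\mathbf B|$, each acceptance in the first phase is an application of the rule. This gives the inclusion.

Now let $G$ be quasi-Markovian, and let $\mathbf B_X$ be the set of admissible ancestors of $X$. We show, by induction along a topological order, that each $X\in\mathbf C^*$ lies in $\mathbf C(\overline{\mathbf B_X})$. Put $\mathbf K=\overline{\mathbf B_X}$ and $\mathbf Z=\mathbf Z(\mathbf K)$. If $X\notin\mathbf C(\mathbf K)$, then $X\notin\mathbf Z$ and there is a shortest $\mathbf Z$-open walk from $\mathbf S$ to $X$.

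Suppose this walk has a collider $W\in\mathbf Z\setminus\mathbf B_X$. Its two neighbours on the walk are parents of $W$. They are non-colliders, so they lie outside $\mathbf Z$, and by Lemma 5 they are hidden. They must therefore be the same variable $L$. Since $L$ has no parents, replacing $L\to W\leftarrow L$ by $L$ gives a shorter open walk, a contradiction.

So all colliders lie in $\mathbf B_X$. Lemmas 3 and 4 give a proper ancestor $U\in(\mathbf A\cup\mathbf C^*)\setminus\mathbf Z$ of $X$ with $U\not\perp\mathbf S\mid\mathbf Z$. As $\mathbf B_X\subseteq\mathbf Z$, we have $U\in\mathbf C^*$. Since $\mathbf B_U\subseteq\mathbf B_X$, induction and monotonicity give $U\in\mathbf C(\overline{\mathbf B_U})\subseteq\mathbf C(\mathbf K)$. But every member of $\mathbf C(\mathbf K)\setminus\mathbf Z$ is independent of $\mathbf S$ given $\mathbf Z$, a contradiction. ∎

The next two lemmas show that fairness of a set $\mathbf T$ is governed by the single statement
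$$(\mathbf T\setminus\mathbf C^*)\ \perp\ Y\ \mid\ \mathbf A\cup(\mathbf T\cap\mathbf C^*),\tag{1}$$
which holds trivially when $\mathbf T\subseteq\mathbf C^*$.

**Lemma 7.** If (1) holds, then every prediction computed from $\eta_{\mathbf T}$ is causally fair in every compatible model.

*Proof.* In any compatible model, (1) gives $\eta_{\mathbf T}=\eta_{\mathbf T\cap\mathbf C^*}$. By Lemma 1, no member of $\mathbf C^*$ descends from $\mathbf S$ once the edges into $\mathbf A$ are deleted. So the joint law of $\mathbf C^*$ under $do(\mathbf s),do(\mathbf a)$ does not depend on $\mathbf s$. ∎

An open path alone does not prove unfairness, since effects can cancel or fail to change the decision. The converse needs a separate argument.

**Lemma 8.** Suppose (1) fails. Then, for almost all tables on $G^+$, the classifier $\mathbf 1[\eta_{\mathbf T}>\theta]$ is unfair for some $\theta\in(0,1)$. Moreover, $Y'_{\mathbf T}$ is unfair in some compatible model with graph $G^+$.

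*Proof.* In $G^+$, take a walk from $Y$ to $\mathbf T\setminus\mathbf C^*$ that is open given $\mathbf A\cup(\mathbf T\cap\mathbf C^*)$. Stop it at its first vertex $X_0$ in $\mathbf T\setminus\mathbf C^*$. Fix a value $\mathbf a$.

*Step 1: the score almost always determines $X_0$.* Let $\mathbf t,\mathbf t'$ differ exactly on a set $\Delta\ni X_0$. Stop the walk at its first vertex $W\in\Delta$, and let $G_0$ be the subgraph of $G^+$ that keeps only the edges of this shorter walk. In $G_0$, the other members of $\Delta$ are isolated, and the walk is open given $\mathbf R=(\mathbf A\cup\mathbf T)\setminus\Delta$. By (F3), some tables on $G_0$ satisfy
$$\Pr(Y=1\mid\mathbf r,w)\ne\Pr(Y=1\mid\mathbf r,w')$$
for some values $\mathbf r,w,w'$. Permute the domains so that $(\mathbf r,w)$ agrees with $(\mathbf a,\mathbf t)$ and $w'$ agrees with $\mathbf t'$. Then $\eta_{\mathbf T}(\mathbf a,\mathbf t)\ne\eta_{\mathbf T}(\mathbf a,\mathbf t')$.

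Tables on $G_0$ are also tables on $G^+$. So the difference of these two scores is a nonzero rational function of the tables on $G^+$, and it vanishes only on a null set. There are finitely many pairs $\mathbf t,\mathbf t'$.

*Step 2: the law of $X_0$ almost always depends on $\mathbf s$.* By Lemma 4, $G^+$ has a directed path from some $S\in\mathbf S$ to $X_0$ that avoids $\mathbf A$ and the rest of $\mathbf S$. Let $\mathbf s,\mathbf s'$ differ at $S$, and fix a value $x$. The difference
$$\Pr(X_0=x\mid do(\mathbf s),do(\mathbf a))-\Pr(X_0=x\mid do(\mathbf s'),do(\mathbf a))$$
is a polynomial in the tables. It equals $1$ when the vertices of the path copy a suitable bit from $S$. So it too vanishes only on a null set.

*Step 3: the threshold.* Outside these null sets, $X_0$ is a function of $\eta_{\mathbf T}(\mathbf a,\mathbf T)$, so the score has different laws under the two interventions. It takes finitely many values. Hence $\mathbf 1[\eta_{\mathbf T}>\theta]$ is unfair for some $\theta\in(0,1)$ that is not a value of the score.

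Finally, replace each entry $p=\Pr(Y=1\mid\text{parents})$ by $(1+p-\theta)/2$. Since $Y$ is childless, the laws of the other variables do not change, and the score becomes $(1+\eta_{\mathbf T}-\theta)/2$. Now $Y'_{\mathbf T}$ is unfair and no score equals $1/2$. These two properties together persist under small changes of the tables. By (F3), we can therefore make the model faithful, and by Lemma 2 it is then compatible. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, with arbitrary hidden variables.

**(a)** A feature satisfies condition (iii) in every compatible graph iff it belongs to $\mathbf C^*$. If $\mathbf L=\emptyset$, then $\mathbf C^*$ is exactly the set of features that satisfy (iii) in the true graph.

**(b)** A set $\mathbf T$ is certifiably fair iff it satisfies (1). In particular, $\mathbf C^*$ is certifiably fair and has minimum Bayes error among such sets.

**(c)** If $G$ is quasi-Markovian, `LatSel` computes $\mathbf C_1=\mathbf C^*$ with at most $n2^m$ tests. After at most $n$ further tests, it returns a certifiably fair set that contains every certifiably fair set.

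*Proof.* Part (a) follows from Lemmas 1, 2 and 4.

The equivalence in (b) is Lemmas 7 and 8. Under (1), $Y'_{\mathbf T}$ is a function of $\mathbf A\cup\mathbf C^*$, so its error is at least that of $Y'_{\mathbf C^*}$.

For (c), the test counts are immediate, and Lemma 6 gives $\mathbf C_1=\mathbf C^*$. By (F1), $\mathbf C_1\cup\mathbf C_2$ satisfies (1). Suppose $\mathbf T$ contains a feature $X\notin\mathbf C_1\cup\mathbf C_2$, and take a shortest $(\mathbf A\cup\mathbf C^*)$-open walk from $Y$ to $X$. All observed parents of members of $\mathbf C^*=\mathbf N(G^+)$ lie in $\mathbf A\cup\mathbf C^*$. A collider in $\mathbf C^*$ would therefore have the same hidden parent on both sides, and could be removed as in Lemma 6. So the walk avoids $\mathbf C^*$. It is then open given $\mathbf A\cup(\mathbf T\cap\mathbf C^*)$, and $\mathbf T$ violates (1). ∎

**Remark 1.** The graph $G^+$ only adds edges between observed variables. So knowing in advance that $\mathbf L=\emptyset$, or that $G$ is quasi-Markovian, would not make any further set certifiable.

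**Remark 2.** In general, no certifiably fair set need contain all the others. In $S\to X_1\leftarrow L_1\to X_2\leftarrow L_2\to Y$, both $\{X_1\}$ and $\{X_2\}$ satisfy (1), but their union does not.

**Complexity.** For arbitrary hidden variables, compute $\mathbf C^*$ from Definition 3, accepting one feature at a time and never repeating a test. Number the features in order of acceptance, with the rejected ones last. Feature $j$ is only conditioned on admissible attributes and earlier features, so it costs at most $2^{m+j-1}$ tests. The total is less than $2^{n+m}$.

### 4.3 Limits of Group Testing

We now let an algorithm adaptively ask whether $\mathbf U\perp\mathbf U'\mid\mathbf Z$, for any disjoint observed sets with $\mathbf U,\mathbf U'$ nonempty. We call $\mathbf U$ and $\mathbf U'$ the *sides* of the test, and call the test *positive* if independence holds. A randomized algorithm must succeed with probability at least $2/3$ on each instance. Tests are counted in the worst case.

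In all constructions, $\mathbf S=\{S\}$ and $Y$ is a child of every other observed variable. Every test that mentions $Y$ is then negative, so we omit $Y$ from the descriptions. By Theorem 1(b), the largest certifiably fair set in these instances is $\mathbf C^*$, so the bounds apply to finding that set too. Faithful tables exist by (F3).

**Lemma 9.** Order $\mathbf A\cup\mathbf X$ and let $\mathbf R\subseteq\mathbf X$. Put $S$ first, and include all forward edges except those from $S$ to $\mathbf R$. Then a positive test has $\{S\}$ as one side and a subset of $\mathbf R$ as the other. For each $X$ in that subset and each child $W$ of $S$:

- if $W$ precedes $X$, then $\mathbf Z$ contains $W$ and all earlier vertices except $S$;
- if $W$ follows $X$, then $\mathbf Z$ contains neither $W$ nor any later vertex.

*Proof.* The only non-adjacent pairs consist of $S$ and a member of $\mathbf R$. In the first case, the path $S\to W\to X$ forces $W\in\mathbf Z$. The path $S\to W\leftarrow U\to X$ then forces each earlier $U\neq S$ into $\mathbf Z$. In the second case, conditioning on $W$ or a later vertex opens $S\to W\leftarrow X$. ∎

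**Theorem 2.** Computing $\mathbf C^*$ requires at least:

**(a)** $n2^m$ tests for deterministic algorithms, even if $\mathbf L=\emptyset$;

**(b)** $n2^m/24$ tests if $m\ge3$ and $n\ge2$, even if $\mathbf L=\emptyset$;

**(c)** $(n-6)/18$ tests if $m\ge1$, even if $\mathbf L=\emptyset$ and every member of $\mathbf C^*$ satisfies condition (i);

**(d)** $(2^m-1)2^{n-1}/3$ tests if two parentless hidden variables with a single common child are allowed.

Parts (b)–(d) hold for randomized algorithms, under the promise that at most one feature is biased.

*Proof.* We prove (a) and (b) here, and (c) and (d) in Appendix A.

(a) We use the missing-edge technique of [14]. With $\mathbf R=\emptyset$ in Lemma 9, all tests are negative and $\mathbf C^*=\emptyset$. For $X\in\mathbf X$ and $\mathbf B\subseteq\mathbf A$, take instead $\mathbf R=\{X\}$ and an order that begins with $\mathbf B,X$. Then $X\in\mathbf C^*$, and the only possible positive test is $X\perp S\mid\mathbf B$. On the first graph, a correct algorithm must therefore ask all $n2^m$ of these tests.

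(b) Fix $A_1,A_2,A_3\in\mathbf A$ and choose a uniformly random subset $\mathbf B$ of the other admissible attributes. Independently choose a uniformly random ordered pair $P,Q$ of distinct features. Assign each remaining feature to $\mathbf W_1$ or $\mathbf W_2$ by a fair coin. Use the order
$$\mathbf B,\ \ \mathbf W_0=\{P\},\ \ A_1,\ \ \mathbf W_1,\ \ A_2,\ \ \mathbf W_2,\ \ A_3,\ \ \mathbf W_3=\{Q\},\ \ \text{the rest of }\mathbf A .$$
Let $G_0$ and $G_1$ be the graphs of Lemma 9 with $\mathbf R=\mathbf X$ and $\mathbf R=\mathbf X\setminus\{Q\}$, respectively. By Theorem 1(a), $\mathbf C^*=\mathbf R$ in each.

Fix a test of $S$ against a set of features, and a feature $X$ in that set. Put $\mathbf F=\mathbf Z\cap\mathbf X$ and $j=|\mathbf Z\cap\{A_1,A_2,A_3\}|$. By Lemma 9, a positive answer in $G_0$ requires two independent events.

The first is $\mathbf B=(\mathbf Z\cap\mathbf A)\setminus\{A_1,A_2,A_3\}$, which has probability $2^{3-m}$.

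The second is that $X\in\mathbf W_j$, and that $\mathbf F$ contains every $\mathbf W_i$ with $i<j$ and misses every $\mathbf W_i$ with $i>j$. This has probability at most $1/n$:

- For $j=0$ or $j=3$, it forces $X=P$ or $X=Q$, respectively.
- For $j=1$, it forces $P\in\mathbf F\subseteq\{P\}\cup\mathbf W_1$. This has probability at most $|\mathbf F|\,2^{1-|\mathbf F|}/n\le1/n$.
- For $j=2$, the same calculation applies to $Q$, $\mathbf W_2$ and $\mathbf X\setminus\mathbf F$.

So a fixed test is positive in $G_0$ with probability at most $8/(n2^m)$. A test that is negative in $G_0$ is also negative in its supergraph $G_1$.

Fix the coins of a $t$-test algorithm and consider the tests it asks when every answer is negative. With probability at least $1-8t/(n2^m)$, all of them are negative in both graphs, and the algorithm then errs on one of the two. The two error probabilities sum to at most $2/3$. Hence $t\ge n2^m/24$. ∎

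**Complexity.** For quasi-Markovian graphs, the deterministic complexity of computing $\mathbf C^*$ is exactly $n2^m$. For $m\ge1$, the randomized complexity is $\Theta(n2^m)$ on this class and $\Theta(2^{n+m})$ in general.

**Remark 3.** A bound of $2^mk\log n$ tests is stated in [1] for the first phase of `GrpSel`, where $k$ features fail condition (i). In part (c) we have $k\le1$, so no algorithm achieves that bound in general. It needs a further hypothesis, such as one subset of $\mathbf A$ that works for all passing features.

**Remark 4.** Without the restriction on parents of $\mathbf S$, Lemma 1 still holds. However, certifying (iii) completely then takes at least $2^{n-2}$ deterministic tests, even with $m=0$ and $\mathbf L=\emptyset$. To see this, for $\mathbf Z\subseteq\mathbf X\setminus\{X_1,X_2\}$ take a complete DAG whose order begins with $\mathbf Z,X_1,X_2,S$, and delete $X_1\to X_2$. Its only independence is $X_1\perp X_2\mid\mathbf Z$. In any graph with these CI relations, $S$ is not an ancestor of $X_1$, since otherwise (F2) would give $X_1\perp X_2\mid\mathbf Z\cup\{S\}$. On a complete DAG nothing can be certified, so there the algorithm must try every $\mathbf Z$.

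## 5 Related Work

The closest work is Galhotra et al. [1], from which we take the problem and the two-phase design. Ling et al. [19] select features using Markov blankets and do not use a prescribed admissible set. Zuo et al. [16] show that the descendants of a root sensitive attribute are identifiable from a partially directed graph, with no admissible attributes or hidden confounders. Zuo et al. [17] and Chikahara [18] train interventionally fair predictors from a partially known graph, also assuming no hidden confounders. Maasch et al. [20] detect direct discrimination with linearly many tests by finding the parents of the outcome.

Our graphical arguments build on inducing paths and ancestral graphs [8, 9], and on the fact that separators can be sought among ancestors [10]. Mogensen et al. [21] use that fact with an exogenous environment variable to find ancestors of a response. Shiragur et al. [13] condition on a growing ancestral set to learn a coarse graph with polynomially many tests, and our pools are similar in spirit. Franquesa Monés et al. [12] learn an essential graph on $p$ vertices with $p^{O(s)}$ tests, where $s$ is the size of its largest undirected clique. Our bound does not depend on cliques or degrees. The lower bounds in [12, 14, 15] concern testing or learning an entire equivalence class, whereas ours concern the selected features alone.

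## 6 Conclusion

The graphical condition in the main theorem of [1] can be decided from observational CI tests. The resulting set $\mathbf C^*$ determines all certifiably fair feature sets, even under hidden confounding. Computing it takes exactly $n2^m$ tests in quasi-Markovian models and, for $m\ge1$, $\Theta(2^{n+m})$ in general. Finite-sample guarantees and an empirical evaluation of `LatSel` remain open.

## References

[1] S. Galhotra, K. Shanmugam, P. Sattigeri, K. R. Varshney. Causal feature selection for algorithmic fairness. SIGMOD 2022. Full version: arXiv:2006.06053.

[2] B. Salimi, L. Rodriguez, B. Howe, D. Suciu. Interventional fairness: causal database repair for algorithmic fairness. SIGMOD 2019.

[3] J. Pearl. *Causality*. Cambridge University Press, 2009.

[4] R. Shachter. Bayes-ball: the rational pastime. UAI 1998.

[5] S. Lauritzen, A. P. Dawid, B. Larsen, H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20, 1990.

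[6] C. Meek. Strong completeness and faithfulness in Bayesian networks. UAI 1995.

[7] M. Zaffalon et al. Efficient computation of counterfactual bounds. arXiv:2307.08304.

[8] T. Verma, J. Pearl. Equivalence and synthesis of causal models. UAI 1990.

[9] T. Richardson, P. Spirtes. Ancestral graph Markov models. *Annals of Statistics* 30, 2002.

[10] J. Tian, A. Paz, J. Pearl. Finding minimal d-separators. UCLA technical report, 1998.

[11] P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[12] M. Franquesa Monés, J. Zhang, C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

[13] K. Shiragur, J. Zhang, C. Uhler. Causal discovery with fewer conditional independence tests. ICML 2024.

[14] J. Zhang, K. Shiragur, C. Uhler. Membership testing in Markov equivalence classes via independence queries. AISTATS 2024.

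[15] S. Akbari, E. Mokhtarian, A. Ghassami, N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. NeurIPS 2021.

[16] A. Zuo, S. Wei, T. Liu, B. Han, K. Zhang, M. Gong. Counterfactual fairness with partially known causal graph. NeurIPS 2022.

[17] A. Zuo et al. Interventional fairness on partially known causal graphs: a constrained optimization approach. arXiv:2401.10632.

[18] Y. Chikahara. Fairness under graph uncertainty: achieving interventional fairness with partially known causal graphs over clusters of variables. arXiv:2602.23611.

[19] Z. Ling et al. Fair causal feature selection. arXiv:2306.10336.

[20] J. Maasch et al. Local causal discovery for structural evidence of direct discrimination. arXiv:2405.14848.

[21] P. Mogensen, N. Thams, J. Peters. Invariant ancestry search. ICML 2022.

## A Proofs

### A.1 Proof of Lemma 2

Each new edge goes from a proper ancestor to its descendant. So acyclicity, the ancestor relation and Assumption 2 are preserved.

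The penultimate vertex $P$ of a link to $W$ is a proper ancestor of $W$, so the last edge is $P\to W$. This occurrence of $P$ is a non-collider, and hence it is either the start of the link or hidden. If $\mathbf L=\emptyset$, every link is therefore an edge of $G$.

By (F3), it remains to show that $G$ and $G^+$ have the same d-separations on $\mathbf V$. Fix three disjoint observed sets. They have the same set of ancestors $\Omega$ in both graphs. Let $M\subseteq M^+$ be the two moral graphs on $\Omega$. Conditioning sets are observed, so by (F2) it suffices to replace each edge of $M^+$ by a walk in $M$ whose interior is hidden.

Let $U$ be a $G^+$-parent of $W\in\Omega$. Then $M$ has a walk from $U$ to a $G$-parent of $W$ in which every vertex after the first is hidden. If $U$ is a $G$-parent, take the trivial walk. Otherwise, delete $W$ and all colliders from a link. This leaves a walk in $M$, because the two neighbours of a collider are non-colliders that are equal or adjacent in $M$.

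Every edge of $M^+$ joins some $W$ to one of its $G^+$-parents, or joins two such parents. Since $W$ and its $G$-parents form a clique in $M$, the walks above combine to give the replacement. ∎

### A.2 Proof of Lemma 5

The set $\mathbf B$ pads itself. If $\mathbf K$ pads $\mathbf B$ and $\mathbf K'$ pads some $\mathbf B'\subseteq\mathbf B$, then $\mathbf K\cup\mathbf K'$ pads $\mathbf B$, because $\mathbf Z(\cdot)$ is monotone. This gives the existence of $\overline{\mathbf B}$ and its monotonicity.

Put $\mathbf K=\overline{\mathbf B}$. Let $\mathbf E$ be the set of observed vertices that have a directed path to $\mathbf D(\mathbf K)$ avoiding $\mathbf K$. Trivial paths count, so $\mathbf D(\mathbf K)\subseteq\mathbf E$. We claim that $\mathbf E\subseteq\mathbf A\cup\mathbf D(\mathbf K)$.

Suppose $U\in\mathbf E$ is a counterexample, and stop its path at the first vertex $W\in\mathbf D(\mathbf K)$. Choose a minimal $\mathbf K'\subsetneq\mathbf K$ with $W\in\mathbf C(\mathbf K')$. Then $W\notin\mathbf D(\mathbf K')$, so $W\perp\mathbf S\mid\mathbf Z(\mathbf K')$, and the path avoids $\mathbf Z(\mathbf K')$.

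The path is therefore open, which gives $U\notin\mathbf S$. Also $U\ne Y$, since $U$ has a child. So $U$ is a feature. Any $\mathbf Z(\mathbf K')$-open walk from $\mathbf S$ to $U$ would extend along the path to $W$. Hence $U\perp\mathbf S\mid\mathbf Z(\mathbf K')$, and $U\in\mathbf C(\mathbf K')\subseteq\mathbf D(\mathbf K)$. This contradiction proves the claim.

Every observed parent of a member of $\mathbf E$ lies in $\mathbf K\cup\mathbf E$. By the claim, $\mathbf K\cup(\mathbf E\cap\mathbf A)$ is then a padding of $\mathbf B$. Since $\mathbf E$ is disjoint from the largest padding $\mathbf K$, we get $\mathbf E=\mathbf D(\mathbf K)$. So the observed parents of $\mathbf D(\mathbf K)$ lie in $\mathbf Z(\mathbf K)$. Those of $\mathbf K\setminus\mathbf B$ do so by definition. ∎

### A.3 Proof of Theorem 2(c)

Fix $A_1\in\mathbf A$ and leave the other admissible attributes isolated. For $\mathbf W\subseteq\mathbf X$, let $G_{\mathbf W}$ have the edges $S\to A_1$, $X\to A_1$ for $X\notin\mathbf W$, and $A_1\to X$ for $X\in\mathbf W$. For $Q\in\mathbf W$, let $G_{\mathbf W,Q}$ also have the edge $S\to Q$. All features satisfy (i) in $G_{\mathbf W}$. In $G_{\mathbf W,Q}$, the feature $Q$ is biased and all the others satisfy (i).

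*Claim.* If a test distinguishes these two graphs, then $Q$ belongs to a side whose features all lie in $\mathbf W$.

Such a test is positive in $G_{\mathbf W}$ and negative in $G_{\mathbf W,Q}$. By (F2) it mentions $Q$. In the moral graph for $G_{\mathbf W}$, the set $\mathbf K=\{S,A_1\}\cup(\mathbf X\setminus\mathbf W)$ is then a clique, and the mentioned members of $\mathbf W$ are leaves attached to $A_1$. The only additional moral edge for $G_{\mathbf W,Q}$ joins $S$ and $Q$.

A connecting path must use this edge. Also $A_1\in\mathbf Z$, since otherwise the path could be rerouted through $A_1$. The path therefore has one end at $Q$ and the other in $\mathbf K$. As the test is positive in $G_{\mathbf W}$, the side containing $Q$ misses the clique $\mathbf K$. This proves the claim.

Run a $t$-test algorithm on $G_{\mathbf W}$ for uniformly random $\mathbf W$. Let $\mathbf M\subseteq\mathbf W$ collect the features of all queried sides whose features lie entirely in $\mathbf W$. For fixed coins, $\mathbf M$ is determined by the $t$ answers and two further bits per test, so it takes at most $8^t$ values. A fixed set of size $r$ lies in $\mathbf W$ with probability $2^{-r}$. Hence $\Pr(|\mathbf M|\ge3t+i)\le2^{-i}$ for $i\ge1$, and $\mathbb E|\mathbf M|\le3t+1$.

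For each $\mathbf W$ and $Q\in\mathbf W$, the runs on $G_{\mathbf W}$ and $G_{\mathbf W,Q}$ with the same coins must differ with probability at least $1/3$. By the claim, they differ only if $Q\in\mathbf M$. Thus $\mathbb E|\mathbf M|\ge n/6$, and $t\ge(n-6)/18$. ∎

### A.4 Proof of Theorem 2(d)

We may assume $m\ge1$. Fix $Q\in\mathbf X$ and put $\mathbf X'=\mathbf X\setminus\{Q\}$. Let $H_0$ have the order $S,\mathbf X',\mathbf A,Q$ and all forward edges except those from $S$ to $\mathbf X'$.

For nonempty $\mathbf B\subseteq\mathbf A$ and any $\mathbf W\subseteq\mathbf X'$, put $\mathbf R=\mathbf X'\setminus\mathbf W$. Let $H_{\mathbf B,\mathbf W}$ have the order
$$S,\ \mathbf W,\ \mathbf R,\ \mathbf B,\ Q,\ \mathbf A\setminus\mathbf B$$
and all forward edges except those from $S$ to $\mathbf X$ and those from $\mathbf R$ to $\mathbf B\cup\{Q\}$. If $\mathbf R\ne\emptyset$, let $R_1$ be its first member. In that case, add a hidden $L_1$ with children $\mathbf R\cup\mathbf B$ and a hidden $L_2$ with children $R_1$ and $Q$.

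In each graph, let $A_1$ denote the first admissible attribute. We examine all non-adjacent observed pairs.

1. *$S$ and $X\in\mathbf X'$, in either graph.* If $\mathbf Z\subseteq\mathbf X'$, then $S$ is isolated in the moral graph of (F2), so the pair is separated. Otherwise $\mathbf Z$ contains a descendant of $A_1$, which opens $S\to A_1\leftarrow X$ or $S\to A_1\leftarrow L_1\to X$.

2. *A member of $\mathbf R$ and a member of $\mathbf B$, in $H_{\mathbf B,\mathbf W}$.* They share the hidden parent $L_1$ and are never separated.

3. *$R\in\mathbf R$ and $Q$, in $H_{\mathbf B,\mathbf W}$.* If $R=R_1$, they share $L_2$. Otherwise, $Q\leftarrow L_2\to R_1\to R$ is open when $R_1\notin\mathbf Z$, and $Q\leftarrow L_2\to R_1\leftarrow L_1\to R$ is open when $R_1\in\mathbf Z$. They are never separated.

4. *$S$ and $Q$, in $H_{\mathbf B,\mathbf W}$.* A separator must contain the mediators $\mathbf B$. It must then contain each $W\in\mathbf W$, because of $S\to A_1\leftarrow W\to Q$. It must miss the common children $\mathbf A\setminus\mathbf B$. It must also miss $\mathbf R$, since any member of $\mathbf R$ opens $S\to A_1\leftarrow L_1\to R_1\leftarrow L_2\to Q$. Conversely, $\mathbf B\cup\mathbf W$ is a separator: in the moral graph of (F2), it cuts off $Q$ and, if present, $L_2$ from all other vertices.

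Thus $\mathbf C^*=\mathbf X'$ in $H_0$, while $\mathbf C^*=\mathbf X$ in $H_{\mathbf B,\mathbf W}$. By (F1), a test can distinguish these graphs only if its conditioning set is $\mathbf B\cup\mathbf W$. On $H_0$, a correct algorithm must use each of these $(2^m-1)2^{n-1}$ sets with probability at least $1/3$. Linearity of expectation gives the bound. ∎
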